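# The inventory routing problem with a limited number of visits: asymptotically tight worst-case bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much of the saving from split deliveries survives in the inventory routing problem when a customer accepts at most $m$ vehicles per period. Travel costs are symmetric and metric, the fleet is unlimited, and each customer can store at most $u$ vehicle loads. For $m=u=1$, the worst-case cost ratio to unrestricted splitting is known to be 2. For all $u\le m$, under both the maximum level and the order-up-to level policies, we prove that the ratio is at least $2/(1+\sqrt{1-u/m})$ and exceeds this value by at most $2/m$. In the same range we give an explicit bound on the relative cost increase that is tight up to a factor $1-8/\sqrt m$. This bound equals $1/m$ when $u\le1$. For $u=1$ and $m=2$, the ratio lies between $4/3$ and $3/2$. For $u>m$ it is unbounded in general. Finally, we consider the maximum level policy when no customer holds stock more cheaply than the supplier and no demand exceeds $m$ loads per period. In this case we determine the ratio in closed form, to within $5/m$, for every storage size.

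**KEYWORDS**

inventory routing, lower bounds, maximum level, order-up-to level, split deliveries, visit limits, worst-case analysis

## 1 | INTRODUCTION

In the inventory routing problem (IRP), a supplier decides when to replenish each customer, by how much, and along which routes, so as to minimize holding and travel costs over a planning horizon. The standard model is due to Archetti et al. [1], and Coelho et al. [5] survey its variants. Two replenishment rules are common. The maximum level (ML) policy permits any delivery that fits in the customer's storage. The order-up-to level (OU) policy requires the storage of a visited customer to be filled.

Split deliveries, in which several vehicles serve one customer, were introduced in vehicle routing by Dror and Trudeau [7, 8]. Archetti et al. [2] proved that forbidding them at most doubles the optimal cost, and that this is tight. They also proved a factor of 2 for demands larger than a vehicle load, when every customer must receive the minimum possible number of visits. Dinh et al. [6] brought the question to the IRP. They showed that the worst-case ratio between unsplit and split deliveries is 2, under both policies, if no customer can store more than one vehicle load. They also showed that the ML ratio is unbounded without this condition.

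Dinh et al. motivate their comparison by the inconvenience of receiving several shipments in a period. They consider two extremes: one visit, or arbitrarily many. A customer may well accept something in between, such as a fixed number of unloading slots per day. Bianchessi et al. [3] evaluated such limits computationally in vehicle routing with time windows. Xiong et al. [10] gave a worst-case analysis of a different restriction, minimum delivery amounts. To our knowledge, the best guarantee available for a limit on visits is the factor of 2 that follows from [2, 6], however generous the limit is.

We determine how far this factor can be improved when $m$ visits per period are allowed and storage is at most $u$ vehicle loads. With metric travel costs and an unlimited fleet, our results are the following.

- For $u\le m$, we give an explicit upper bound $1+g(m,u)$ under both policies. It equals $1+1/m$ for $u\le1$. For $u>m$, no finite bound holds (Theorem 1).
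- For $u\le m$, no bound below $2/(1+\sqrt{1-u/m})$ is valid, even in the Euclidean plane. This expression is within $2/m$ of the true worst case (Theorem 2).
- The cost increase $g(m,u)$ is tight up to a factor $1-8/\sqrt m$, uniformly in $u\le m$. In particular, the worst-case ratio for $u\le1$ is $1+(1-o(1))/m$ (Theorem 3).
- For $u=1$, a second visit lowers the worst-case ratio from 2 to a value between $4/3$ and $3/2$ (Theorem 4).
- Under the ML policy, suppose that holding costs at the customers are at least that of the supplier and that demands are at most $d\le\min\{u,m\}$ loads per period. We determine the worst case to within $5/m$ for every $u$, including $u>m$ (Theorem 5).

Our upper bounds start from the acyclicity property of Dror and Trudeau and from the idea, used in [2], of charging out-and-back trips to existing routes. The additional step is to replace only some of a customer's visits by such trips and, in Theorem 5, to postpone the trips. The lower bounds allow the routes to be redesigned freely.

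Sections 2 and 3 define the problem. Section 4 contains the theorems and their proofs, and Section 5 states what remains open.

## 2 | PROBLEM DESCRIPTION

We use the model of [6]. Node 0 is the supplier, $N'=\{1,\dots,n\}$ is the set of customers, and $N=N'\cup\{0\}$. The periods are $T=\{1,\dots,H\}$. Travel costs $c_{ij}$ are nonnegative and symmetric and obey the triangle inequality. Distinct customers may share a location.

Node $i$ has an initial stock $I_{i0}\ge0$ and a unit holding cost $h_i\ge0$. Customer $i$ can store $U_i$ units. In period $t$, the supplier obtains $r_{0t}\ge0$ units and customer $i$ consumes $r_{it}\ge0$ units. The product is divisible, and shortages are forbidden. Vehicles have capacity $Q$, and as many are available as needed. We measure all quantities in vehicle loads, so that $Q=1$.

The split delivery policy (SP) places no restriction on visits. For an integer $m\ge1$, the *$m$-visit policy* allows at most $m$ vehicles to visit a customer in a period. The unsplit policy of [6] is the case $m=1$.

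## 3 | MATHEMATICAL FORMULATIONS

A solution specifies a collection of routes from the supplier for each period $t$, and the quantity $q_i^{tk}\ge0$ that route $k$ leaves at each customer $i$ it visits. Let $C_t$ be the cost of the routes of period $t$, let $\nu_{it}$ be the number of them that visit $i$, and put $q_{it}=\sum_kq_i^{tk}$. With $I_i^0=I_{i0}$, problem ML-SP minimizes

$$\sum_{t\in T}\sum_{i\in N}h_iI_i^t+\sum_{t\in T}C_t$$

subject to the following constraints in every period:

$$I_0^t=I_0^{t-1}+r_{0t}-\sum_{i\in N'}q_{it}\ge0, \tag{1}$$

$$I_i^t=I_i^{t-1}+q_{it}-r_{it}\ge0,\qquad i\in N', \tag{2}$$

$$q_{it}\le U_i-I_i^{t-1},\qquad i\in N', \tag{3}$$

$$\sum_{i\in N'}q_i^{tk}\le1\qquad\text{for every route }k. \tag{4}$$

Problem OU-SP also requires equality in (3) whenever $\nu_{it}\ge1$. Problems ML-$m$ and OU-$m$ add the constraints

$$\nu_{it}\le m,\qquad i\in N',\ t\in T. \tag{5}$$

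We write $z^{\text{ML-SP}}$, $z^{\text{OU-SP}}$, $z^{\text{ML-}m}$ and $z^{\text{OU-}m}$ for the optimal costs.

## 4 | WORST-CASE ANALYSIS

Fix either replenishment policy and a real number $u>0$. Let $\rho(m,u)$ be the supremum of the ratio of the optimal $m$-visit cost to the optimal SP cost. The supremum is over instances with $U_i\le u$ for all customers, for which the SP problem is feasible and has positive optimal cost. Every statement about $\rho$ below holds for both policies.

A *direct trip* to $i$ is a route that visits only $i$. We write $x^+=\max\{x,0\}$. A *one-period instance* has $H=1$, no holding costs, enough stock at the supplier, and $I_{i0}=0$ and $U_i=r_{i1}$ at each customer. In such an instance every customer receives exactly its demand, so ML and OU coincide.

The first lemma collects two known facts. The argument for (6) comes from [2, 7, 8], and (7) is the radial bound of Haimovich and Rinnooy Kan [9].

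**Lemma 1.** *Under either policy, a feasible SP problem has an optimal solution in which every visit delivers a positive quantity and, for every $t$,*

$$\sum_{i\in N'}2c_{0i}(\nu_{it}-1)^+\le C_t, \tag{6}$$

$$\sum_{i\in N'}2c_{0i}\,q_{it}\le C_t. \tag{7}$$

*Proof.* Take an optimal solution and shortcut all visits that deliver nothing. For a given period, form the bipartite graph that joins each route to the customers it visits. If this graph contains a cycle, alternately increase and decrease the quantities along the cycle by a common amount until one vanishes, and shortcut that visit. Route loads and customer totals are unchanged, and the cost does not increase. Repeating this step yields a forest.

Root each tree that has an edge at a route. A visited customer $i$ has $\nu_{it}-1$ children, each of which is a route of cost at least $2c_{0i}$. No route has two parents, so (6) follows.

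By (4), route $k$ costs at least $\sum_i2c_{0i}q_i^{tk}$. Summing over routes gives (7). ■

Two functions govern the worst case. For $0<d\le\min\{u,m\}$ and $0<s<1$, define

$$F_d(s)=s-\frac{(m-d)s^2}{u(1-s)},\qquad G(s)=s-\frac{ms^2}{u}.$$

With $\kappa=(m-d)/u$ and $x=1-s$, we have $F_d(s)=1+2\kappa-(1+\kappa)x-\kappa/x$. The supremum is reached at $x=\sqrt{\kappa/(1+\kappa)}$, or as $x\to0$ if $\kappa=0$. Hence

$$1+\sup_sF_d(s)=\frac{2}{1+\sqrt{\dfrac{m-d}{m-d+u}}}. \tag{8}$$

Maximizing the quadratic $G$ gives

$$1+\sup_sG(s)=\psi(u/m),\qquad \psi(\gamma)=\begin{cases}1+\gamma/4,&\gamma\le2,\\ 2-1/\gamma,&\gamma\ge2.\end{cases} \tag{9}$$

The next lemma is our main construction. Each route of the split solution uses a fraction $1-s$ of its capacity along the way and brings the remainder to a distant hub. A vehicle that brings more than $s$ to the hub has too little load left to make its whole journey useful. Instances that combine a radial bound with a tour-length bound are familiar from the analysis of tour partitioning; see, for example, [4].

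**Lemma 2.** *Let $0<d\le\min\{u,m\}$, and let $0<s<1$ be such that $s/u$ is rational. There is a sequence of instances in the Euclidean plane, with no holding costs and with $U_i\le u$ and $r_{it}\le d$ at all customers, along which*

$$\liminf\frac{z^{\text{ML-}m}}{z^{\text{ML-SP}}}\ge1+\max\{F_d(s),G(s)\}.$$

*If $d=u$, these are one-period instances.*

*Proof.* Choose positive integers $M$ and $p$ with $Ms=pu$. Let $L$ be an integer large enough that $\mu=(1-s)/(2L)\le d$, and let $H=\lceil u/d\rceil$. The supplier is at $(0,0)$ and initially holds the total demand. All customers start empty. They are of two kinds.

- There are $p$ *hub customers* at $(1,0)$, each with storage $u$. Each consumes $d$ in period 1, at most $d$ in each later period, and $u$ in total.
- There is a *row customer* at $(a/L,j/L)$ for each $1\le a\le L$ and $1\le j\le2M$. It has storage $\mu$, consumes $\mu$ in period 1, and consumes nothing afterwards.

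For SP, use $M$ routes in period 1. Route $k$ goes out along row $2k-1$, leaves $s$ units at the hub, and returns along row $2k$. Its load is $2L\mu+s=1$, and its length is at most $2+8M/L$. The $Ms=pu$ units left at the hub are divided equally among the hub customers. Thus

$$z^{\text{ML-SP}}\le M(2+8M/L). \tag{10}$$

Now take any $m$-visit solution. Suppose that route $k$ of period 1 has length $\lambda_k$ and delivers $x_k$ units to row customers and $y_k$ units to hub customers. It visits at least $x_k/\mu$ row customers, each at distance at least $1/L$ from every other node. Therefore

$$\lambda_k\ge\frac{2x_k}{1-s}. \tag{11}$$

If the route visits a hub customer, then $x_k+y_k\le1$ also gives

$$\lambda_k\ge2\ge\frac{2(x_k+y_k-s)}{1-s}. \tag{12}$$

We have $\sum_kx_k=M(1-s)$. Write $\sum_ky_k=py$, where $y\ge d$ because shortages are forbidden. At most $pm$ routes visit hub customers in period 1. Applying (12) to these routes and (11) to the others gives $C_1\ge2M+2p(y-ms)/(1-s)$. Applying (11) to all routes gives $C_1\ge2M$.

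At least $p(u-y)$ further units must reach the hub later, at a cost of at least 2 per unit. The solution therefore costs at least $2M+2p\Delta$, where

$$\Delta=\frac{(y-ms)^+}{1-s}+u-y.$$

The first term is at least $y-ms$, so $\Delta\ge u-ms$. It is also at least $(y-ms)/(1-s)$, so

$$\Delta\ge u-\frac{s(m-y)}{1-s}\ge u-\frac{s(m-d)}{1-s}.$$

Since $p/M=s/u$, these two bounds say that $p\Delta/M\ge\max\{G(s),F_d(s)\}$. Compare with (10) and let $L\to\infty$. ■

### 4.1 | Arbitrary holding costs

We begin with the guarantee. For $u\le m$ and each integer $b$ with $0\le b<u$, put

$$X_b=\frac{u(m-b)}{u-b}\ge m,\qquad\text{and let}\qquad g(m,u)=\max_b\frac{b+1}{\lfloor X_b\rfloor}.$$

In particular, $g(m,u)=1/m$ for $u\le1$, and $g(m,m)=1$.

**Theorem 1.** *If $u\le m$, then $\rho(m,u)\le1+g(m,u)$. If $u>m$, then $\rho(m,u)=\infty$.*

*Proof.* Let $u\le m$, and take the solution of Lemma 1. Consider a customer $i$ that receives $\nu>m$ visits in some period. These visits deliver at most $u$ units in total. Define

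$$A(\nu)=\frac{u(\nu-m)}{\nu-u}\in(0,u],\qquad a=\lceil A(\nu)\rceil\le m.$$

Keep the $m-a$ visits with the largest quantities and shortcut the others. The removed quantity is at most $u(\nu-m+a)/\nu$, which is at most $a$ because $a\ge A(\nu)$. Deliver it in the same period by at most $a$ direct trips. The customer now has at most $m$ visits and the same total delivery.

For $0\le b<u$, rearranging shows that

$$b<A(\nu)\iff\nu>X_b. \tag{13}$$

Taking $b=a-1$ gives $\nu-1\ge\lfloor X_b\rfloor$, and hence $a\le g(m,u)(\nu-1)$.

Make this change for every customer and period with more than $m$ visits. Inventories are unchanged, so feasibility under ML or OU is preserved, as is the holding cost. By (6), the new trips of period $t$ cost at most $g(m,u)C_t$. This proves the first claim.

For $u>m$, we use expensive stock at the supplier, as in [6]. Take $H=1$ and one customer, with

$$c_{01}=1,\quad U_1=u,\quad I_{10}=r_{11}=\frac{u-m}2,\quad I_{00}=\frac{u+m}2,\quad r_{01}=h_1=0.$$

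Shipping all of the supplier's stock fills the customer exactly and costs at most $2\lceil u\rceil$. With $m$ visits, shipping nothing is feasible under both policies, but every solution leaves at least $(u-m)/2$ units at the supplier. The ratio tends to infinity with $h_0$. ■

For $m=1$, the last instance also shows that the OU bound in [6, Theorem 2] needs $U_i\le Q$ as a hypothesis. When initial stocks are positive, this condition does not follow from feasibility.

We next show that the guarantee cannot be lowered by more than $2/m$, and identify the curve that the worst case follows.

**Theorem 2.** *For every $m\ge1$ and $0<u\le m$,*

$$\frac{2}{1+\sqrt{1-u/m}}\;\le\;\rho(m,u)\;\le\;1+g(m,u)\;\le\;\frac{2}{1+\sqrt{1-u/m}}+\frac2m.$$

*The lower bound holds already for one-period instances in the Euclidean plane.*

*Proof.* Let $f=\sup_sF_u(s)$. By (8), the leftmost expression is $1+f$, and $f\le1$. The lower bound follows from Lemma 2 with $d=u$, since $F_u$ is continuous and the admissible values of $s$ are dense. The middle inequality is Theorem 1.

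For the last inequality, fix an integer $b$ with $0\le b<u$, and set $\nu=\lfloor X_b\rfloor+1>m$. Substitution gives $A(\nu)=\nu F_u(u/\nu)\le f\nu$. By (13),

$$b+1<f\nu+1\le f(\nu-1)+2.$$

Dividing by $\nu-1=\lfloor X_b\rfloor\ge m$ and maximizing over $b$ gives $g(m,u)\le f+2/m$. ■

For example, suppose that customers can store ten loads. With ten visits, the worst-case ratio is exactly 2. With twenty visits, it lies between $4-2\sqrt2\approx1.172$ and $1+g(20,10)=1.2$.

When $u$ is small, an error of $2/m$ is as large as the cost increase itself. For $u=1$, Theorem 2 exhibits an increase of only about $1/(4m)$, whereas the guarantee is $1/m$. A second construction shows that $g$ is asymptotically correct for every storage size.

**Theorem 3.** *For every $m\ge1$ and $0<u\le m$,*

$$\left(1-\frac8{\sqrt m}\right)g(m,u)\le\rho(m,u)-1\le g(m,u).$$

*Proof.* Only the first inequality remains to be shown, and we may assume $m>64$. Write $\eta=1/\sqrt m$ and $g=g(m,u)$.

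First suppose that $u\ge\sqrt m$. With $f$ as in the previous proof,

$$f=\frac{u/m}{\left(1+\sqrt{1-u/m}\right)^2}\ge\frac{u}{4m}.$$

Thus $g\le f+2/m\le(1+8\eta)f$, and Theorem 2 gives $\rho(m,u)-1\ge f\ge(1-8\eta)g$.

Now suppose that $u<\sqrt m$. Let $b$ attain the maximum that defines $g$, and put

$$M=\left\lceil\frac{u(m+2\sqrt m)}{u-b}\right\rceil,\qquad s=\frac uM<1.$$

We build a one-period instance on a tree. An edge of length 1 joins the supplier to a hub customer with demand $u$. Edges of length $\eta$ join the hub to $M$ *sites*. Each site contains customers with total demand $1-s$, each with demand at most $u$. Travel costs are distances in the tree. The total demand is $M$.

For SP, assign one route to each site and let it also leave $s$ units at the hub. This costs $2M(1+\eta)$.

Consider an $m$-visit solution, with empty routes and empty visits removed. It has $M+j$ routes for some integer $j\ge0$, and their total unused capacity is $j$. Let $E$ be the number of pairs consisting of a route and a site that it serves. Then $E\ge M$, and the cost is at least

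$$2(M+j)+2\eta E=2M(1+\eta)+2\bigl[j+\eta(E-M)\bigr]. \tag{14}$$

We claim that the bracket is at least $b+1$. This is clear if $j\ge b+1$, so let $j\le b$.

The routes that serve no site carry at most $u$ units together, so there are at most $u+j$ of them. At least $M+j-m$ routes do not serve the hub customer. Any such route that serves only one site leaves at least $s$ of its capacity unused. Hence at least $M+j-m-j/s$ routes serve two or more sites. It follows that

$$E\ge(M+j)-(u+j)+(M+j-m-j/s).$$

Using $1/s=M/u\ge\sqrt m$ and the definition of $M$, we get

$$E-M\ge M\left(1-\frac bu\right)+(b-j)\frac Mu-m-u\ge(b-j+1)\sqrt m.$$

This proves the claim, and (14) yields

$$\rho(m,u)-1\ge\frac{b+1}{M(1+\eta)}=g\,\frac{\lfloor X_b\rfloor}{M(1+\eta)}.$$

Since $X_b\ge m$, we have $\lfloor X_b\rfloor\ge(1-\eta^2)X_b$. Since $b<\sqrt m$,

$$M\le\frac{u(m+2\sqrt m+1)}{u-b}=X_b\frac{m(1+\eta)^2}{m-b}\le X_b\frac{(1+\eta)^2}{1-\eta}.$$

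Therefore $\rho(m,u)-1\ge g(1-\eta)^2/(1+\eta)^2\ge(1-4\eta)g$. ■

The smallest relaxation of the setting of [6] is $u=1$ and $m=2$. Here we improve the lower bound by a parity argument, of the kind used for the classical three-path instances of the traveling salesman problem.

**Theorem 4.** $4/3\le\rho(2,1)\le3/2$.

*Proof.* The upper bound follows from Theorem 1. For the lower bound, join the supplier to a hub customer of demand 1 by six internally disjoint paths. Each path has $L\ge2$ edges of length $1/L$, and each of its $L-1$ interior nodes is a customer of demand $1/(3(L-1))$. Take the one-period instance with shortest-path costs. Three routes, each serving two paths and one third of the hub's demand, give an SP solution of cost 6.

Represent the routes of a two-visit solution as closed walks in this graph. Let $x_e$ be the total number of traversals of edge $e$. Every node has even degree with respect to $x$, so all edges of a path have the same parity. Call the path odd or even accordingly. The degree of the hub shows that the number of odd paths is even, and hence so is the number of even paths.

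An odd path contributes at least 1 to the cost. An even path has at most one unused edge, because all its customers are reached, so it contributes at least $2-2/L\ge1$. If any path is even, the total cost is therefore at least $8-4/L$.

Suppose that all paths are odd, so that $x_e\ge2$ implies $x_e\ge3$. Let $j\in\{1,2\}$ routes deliver to the hub. Each of them traverses a whole path on its way out and a whole path on its way back. If two of these $2j$ traversals use the same path, that path contributes at least 3, and the total is at least 8.

Otherwise, the traversals use $2j$ distinct paths, with total demand $2j/3$. The $j$ routes deliver at most $j-1$ units outside the hub. Other routes must therefore deliver at least $1-j/3\ge1/3$ units on these paths, to at least $L-1$ customers.

On each path, the edges used by the other routes form segments attached to the ends of the path. These segments contain at least as many edges as interior nodes. Hence at least $L-1$ edges have $x_e\ge3$, and the cost is at least $8-2/L$. In all cases, letting $L\to\infty$ gives the ratio $8/6$. ■

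### 4.2 | Postponed deliveries

The instance that makes the ratio unbounded in Theorem 1 has $h_0>h_i$. We now assume instead that $h_i\ge h_0$ for every customer. Under the ML policy, deliveries can then be delayed at no extra holding cost, and the worst case depends on demand as well as storage.

For $0<d\le\min\{u,m\}$, define $\sigma(m,u,d)$ in the same way as $\rho(m,u)$ for the ML policy, but only over instances with $h_i\ge h_0$ and $r_{it}\le d$ for all $i\in N'$ and $t\in T$. Demands may vary over time, and $u$ may exceed $m$. With $\psi$ as in (9), put

$$R(m,u,d)=\max\left\{\frac{2}{1+\sqrt{\dfrac{m-d}{m-d+u}}},\ \psi\!\left(\frac um\right)\right\}.$$

**Theorem 5.** *For every $m\ge1$, $u>0$ and $0<d\le\min\{u,m\}$,*

$$R(m,u,d)\le\sigma(m,u,d)\le\min\left\{R(m,u,d)+\frac5m,\ 2+\frac1m\right\}.$$

*The lower bound holds already in the Euclidean plane with no holding costs.*

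*Proof.* The lower bound follows from Lemma 2, (8) and (9). For the upper bound, take the solution of Lemma 1. Write $C=\sum_tC_t$ and $\Phi=R(m,u,d)-1$. We modify the deliveries of each customer separately, and omit the index $i$ while doing so. Thus $q_t$, $\nu_t$ and $I^t$ refer to the original solution.

*Construction.* We maintain a deficit $B_t$, equal to the original cumulative delivery minus the new cumulative delivery. We start with $B_0=0$ and ensure that

$$0\le B_t\le I^t. \tag{15}$$

To avoid a shortage, the new delivery in period $t$ must be at least

$$\ell_t=B_{t-1}+q_t-I^t=B_{t-1}-I^{t-1}+r_t\le d.$$

For $a\in\{0,\dots,m\}$, let $S_t(a)$ be the sum of the $\min\{\nu_t,m-a\}$ largest original deliveries to the customer in period $t$. Let $a_t$ be the least $a$ with $S_t(a)+a\ge\ell_t$. It exists because $m\ge d$.

Keep the visits counted in $S_t(a_t)$ and shortcut the rest. This removes the quantity $D_t=q_t-S_t(a_t)$. Then send $\min\{a_t,B_{t-1}+D_t\}$ units by at most $a_t$ direct trips. The customer has at most $m$ visits, and

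$$B_t=(B_{t-1}+D_t-a_t)^+.$$

The choice of $a_t$ gives (15).

The customer's stock, both after delivery and at the end of the period, is lower than before by $B_t$. The supplier's stock is higher by the sum of the customers' deficits. Hence (1)–(5) hold. Because $h_i\ge h_0$, the holding cost has not increased. It remains to bound

$$Z=\sum_{i\in N'}2c_{0i}\sum_{t\in T}a_{it},$$

which is at least the cost of the direct trips.

*Unused capacity of the direct trips.* Put $W_t=(a_t-B_{t-1}-D_t)^+$. If $a_t\ge1$, minimality gives

$$a_t-1<\ell_t-S_t(a_t-1)\le B_{t-1}+D_t.$$

Thus $W_t<1$ in every period.

If $B_{t-1}=0$ and $\nu_t\le m$, then $a_t=D_t=B_t=W_t=0$. Now suppose that $W_t>0$, and let $\tau\le t$ be the latest period with $B_{\tau-1}=0$. The preceding observation forces $\nu_\tau>m$. Since $W_t>0$ implies $B_t=0$, different periods $t$ give different periods $\tau$. Hence $\sum_tW_t$ is at most the number of periods with $\nu_t>m$. Summing the identity $B_t=B_{t-1}+D_t-a_t+W_t$ over $t$ yields

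$$\sum_ta_t\le\sum_tD_t+\frac1m\sum_t(\nu_t-1)^+. \tag{16}$$

As $D_t\le q_t$, inequalities (6), (7) and (16) imply

$$Z\le(1+1/m)C. \tag{17}$$

This proves the bound $2+1/m$.

*The removed quantity.* We claim that

$$D_t\le\left(\Phi+\frac2m\right)(\nu_t-1)^++\frac{a_t}m. \tag{18}$$

We may assume $D_t>0$. Write $\nu=\nu_t$, $s=q_t/\nu\in(0,1]$, $j=m-a_t$ and $j'=\max\{j,1\}$. Then $j<\nu$. Since the $j$ largest deliveries are kept, $D_t\le(\nu-j)s$. If $j=0$, then $a_t/m=1\ge s$. In all cases, therefore,

$$D_t-\frac{a_t}m\le(\nu-j')s\le(\nu-1)s\left(1-\frac{j'-1}{\nu}\right)\le(\nu-1)\left[s-\frac{(j'-1)s^2}{u}\right], \tag{19}$$

where the last step uses $\nu s\le u$. We bound the bracket in two cases.

If $a_t=0$, then $j'=m<\nu$ and $s/u\le1/\nu<1/m$. The bracket equals $G(s)+s^2/u$, with $G$ extended continuously to $s=1$. By (9), this is at most $\Phi+1/m$.

If $a_t\ge1$, then $S_t(a_t-1)\ge(j+1)s$, because $j+1\le\nu$. Minimality of $a_t$ gives $(j+1)s+m-j-1<d$, that is,

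$$(j+1)(1-s)>m-d.$$

In particular, $s<1$ and $j'-1>(m-d)/(1-s)-2$. The bracket is thus at most $F_d(s)+2s^2/u$. Moreover,

$$\frac us(1-s)\ge\nu(1-s)>m-d\ge m-u,$$

so $s/u<1/m$. By (8), the bracket is at most $\Phi+2/m$. This proves (18).

Finally, insert (18) into (16), multiply by $2c_{0i}$ and sum over the customers. By (6) and (17),

$$Z\le\left(\Phi+\frac3m\right)C+\frac Zm\le\left(\Phi+\frac5m\right)C.$$

Since $C\le z^{\text{ML-SP}}$, the theorem follows. ■

The effect of postponement can be large. For $u=m$, the worst-case ratio over all instances is 2. Under the assumptions of Theorem 5 with $d\le7m/16$, it lies between $5/4$ and $5/4+5/m$.

## 5 | CONCLUSIONS

With metric travel costs and an unlimited fleet, the factor of 2 proved by Dinh et al. [6] is the endpoint $u=m$ of the curve $2/(1+\sqrt{1-u/m})$. For every $u\le m$, this curve is a lower bound on the worst-case ratio and is accurate to within $2/m$. Inverting it shows that a guaranteed cost increase of at most $\varepsilon\in(0,1]$ requires

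$$m\ge\frac{(1+\varepsilon)^2}{4\varepsilon}\,u$$

visits per period. If storage is at most one load, $\lceil1/\varepsilon\rceil$ visits suffice, and this number is asymptotically necessary as $\varepsilon\to0$. Under the ML policy, with $h_i\ge h_0$ and demands of at most $m$ loads, Theorem 5 extends the description to every storage size.

The bounds become exact as $m$ grows, but we have not determined the exact ratio for most fixed values of $m$. The most relevant open case is $\rho(2,1)\in[4/3,3/2]$. It also remains to be seen whether the lower bound of Theorem 3 holds in the plane for small $u$, and whether that of Theorem 5 holds for constant demands.
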